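# The minimax number of variable selection errors under latent subgroups for high-dimensional censored data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study variable selection in the Tobit model with normal errors and at most $K$ latent subgroups. Each subgroup has its own intercept, and memberships may depend on the covariates in any way. Effects of binary covariates can then be traded for subgroups, so exact selection is impossible. We characterize the smallest number $r(K)$ of selection errors that can be guaranteed with high probability. It equals $\lfloor K^2/2\rfloor$ for $K\le2$ and for $K\ge40$, and always lies between $\lfloor K^2/2\rfloor$ and $K^2/2+2K$. For fixed $K$, a polynomial-time algorithm attains $r(K)$ from $O\{(R/h)^{4K}\log p\}$ observations on $p$ covariates. Here $R$ bounds the intercepts and the $\ell_1$ norm of the slopes, and $h$ is a lower bound on the sizes of the nonzero slopes. The guarantee assumes bounded covariates that cannot be predicted too well from one another, bounded slopes and intercept gaps, a noise level of order one, and a censoring rate bounded away from one. It needs no separation between subgroups, no minimum subgroup size and no membership model. The exponent $4K$ of $1/h$ cannot be lowered below $4K-2$.

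**KEYWORDS** Tobit model; latent subgroups; binary covariates; partial identification; minimax selection

## 1. Introduction

Subgroup analysis asks how a response depends on predictors when the population consists of a few unobserved types. Mixture methods specify how the types arise, as in the logistic-normal model of Shen and He (2015). The fusion approach of Ma and Huang (2017) gives each subject an intercept and assumes only that the intercepts take few values. This is attractive in observational studies, where an unobserved type may be related to the predictors in an unknown way.

Many responses are also censored at a detection limit, which leads to the model of Tobin (1958). Yan et al. (2021) and Xu et al. (2026) studied fusion for censored responses, and Jacobson and Zou (2023) studied high-dimensional Tobit regression. Zhang et al. (2024) combined variable selection with subgroup intercepts in the Tobit model and applied the method to HIV drug resistance. Their main theorem says that the oracle estimator is one of the local minimizers of a penalized likelihood.

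Such a theorem does not say whether the data determine the relevant variables. The question is pressing in that application, where the mutations and drugs are recorded as binary indicators. The effect of one mutation can always be rewritten as a difference between two subgroups, its carriers and its non-carriers. Hennig (2000) showed that clusterwise regression can lose identifiability when the covariates lie on few hyperplanes, as binary covariates do. One remedy is to assume that the covariates are independent given the latent variable (Allman et al., 2009; Wang & Blei, 2019). In related recent work, Saha et al. (2026) learn a categorical confounder by mixture methods, and Jun and Zincenko (2026) give a sensitivity analysis for an average treatment effect under a discrete confounder. We know of no result that determines what can be selected in high dimensions when the covariates may be binary and the memberships are unrestricted.

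This paper answers that question for normal errors and a known upper bound $K$ on the number of subgroups. The unavoidable number of selection errors is a constant $r(K)$ close to $K^2/2$, whatever the dimension and sparsity. For fixed $K$, a polynomial-time algorithm attains it with a sample size that is logarithmic in the dimension and polynomial in the size of the parameters and the inverse signal strength. The algorithm needs bounded, non-degenerate covariates, bounded parameters and a positive fraction of uncensored responses; see (C1)–(C4). The covariates may be dependent and may be binary, discrete or continuous. The subgroups may be arbitrarily close, so the result covers cases in which subjects cannot be classified.

Several ingredients are borrowed. Eliminating labels by multiplying the equations of hyperplanes is the idea of Vidal et al. (2005). Our censored moments extend identities of Amemiya (1973) and are a form of Stein's method of moments (Fischer et al., 2023); see also Tai and Aragam (2023). Scanning the variance upward follows Lindsay (1989) and Wu and Yang (2020), and our linear program resembles that of Candès and Tao (2007). The main new steps are a linear-programming test that rejects any block of slopes with $K^2$ wrong entries, a way to assemble such tests into an optimal selector, and the evaluation of $r(K)$.

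Section 2 gives the model and the test, and Section 3 gives the algorithm. Section 4 states the conditions and theorems. Section 5 works through an example, and Section 6 concludes. The proofs are in the Appendix.

## 2. Model and method

### 2.1. Model setting

Let $(\mathbf x_i,z_i,\epsilon_i)$, $i=1,\dots,n$, be independent. Here $\mathbf x_i\in[0,1]^p$, the label $z_i\in\{1,\dots,K\}$ is unobserved, and $\epsilon_i\sim N(0,\sigma^2)$ is independent of $(\mathbf x_i,z_i)$. We observe $\mathbf x_i$ and

$$
y_i=\max(y_i^*,0),\qquad y_i^*=\theta_i+\epsilon_i,\qquad \theta_i=\pi_{z_i}+\mathbf x_i^\top\boldsymbol\beta. \tag{1}
$$

The parameters $\boldsymbol\beta$, $\pi_1,\dots,\pi_K$ and $\sigma>0$ are unknown. The law of $z_i$ given $\mathbf x_i$ is arbitrary and may change with $i$. This includes fixed partitions and memberships determined by the covariates. Intercepts may coincide and subgroups may be empty, so $K$ is only an upper bound.

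Let $S=\operatorname{supp}(\boldsymbol\beta)$. A selector $\widehat S$ makes $|\widehat S\triangle S|$ errors, counting both false inclusions and omissions.

Call a set $\mathcal B\subset\mathbb R^p$ **$K$-confounded** if there is a function $\theta:\{0,1\}^p\to\mathbb R$ such that $\theta(\mathbf x)-\mathbf x^\top\mathbf b$ takes at most $K$ values for every $\mathbf b\in\mathcal B$. An **$r$-centre** of a family of sets is a set $C$ with $|C\triangle S'|\le r$ for every member $S'$. The **radius** of the family is the least $r$ for which it has an $r$-centre. Define

$$
r(K)=\max\bigl\{\text{radius of }\{\operatorname{supp}(\mathbf b):\mathbf b\in\mathcal B\}\ :\ p\ge1,\ \mathcal B\subset\mathbb R^p\text{ is $K$-confounded}\bigr\}. \tag{2}
$$

### 2.2. Method

Let $R\ge1$ be a known bound on $\|\boldsymbol\beta\|_1+\max_k|\pi_k|$. For a set $J$ of coordinates, write $\mathbf x_{-J}$ for the remaining covariates. The number $(\theta_i-\mathbf x_{iJ}^\top\boldsymbol\beta_J)/R$ is a root of

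$$
F^*(t,\mathbf x_{i,-J})=\prod_{k=1}^K\Bigl(t-\frac{\pi_k+\mathbf x_{i,-J}^\top\boldsymbol\beta_{-J}}R\Bigr). \tag{3}
$$

This polynomial involves neither the labels nor $\mathbf x_{iJ}$. We test a trial value of $\boldsymbol\beta_J$ by asking whether some polynomial with these two properties fits the data.

To handle noise and censoring, fix a piecewise polynomial $g_0:\mathbb R\to[0,1]$ of class $C^{2K}$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$
g(y)=g_0(y)g_0(R+2-y),\qquad (D_vf)(y)=yf(y)-vf'(y),
$$

where $v$ is a trial value of $\sigma^2$. Define a linear functional on polynomials in $(t,\mathbf x)$ of total degree at most $2K$ by

$$
\widehat L_v\{t^aH(\mathbf x)\}=\frac1n\sum_{i=1}^nH(\mathbf x_i)\,R^{-a}(D_v^ag)(y_i). \tag{4}
$$

Let $\|F\|_1$ denote the sum of the absolute coefficients of a polynomial $F$. For $\mathbf b\in\mathbb R^J$, put $F_{\mathbf b}(t,\mathbf x)=F(t-\mathbf x_J^\top\mathbf b/R,\mathbf x_{-J})$.

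Given $\lambda>0$, we **accept** $\mathbf b$ for $J$ at level $v$ if there is a polynomial $F(t,\mathbf x_{-J})$ of total degree $K$, whose coefficient of $t^K$ is $1$, such that

$$
\|F\|_1\le2^K,\qquad|\widehat L_v(F_{\mathbf b}H)|\le\lambda\quad\text{for all monomials }H(t,\mathbf x)\text{ of degree at most }K. \tag{5}
$$

We do not require $F$ to factorize, so (5) is a linear feasibility problem.

## 3. Computational algorithm

Let $B\ge4$ be the constant in the conditions of Section 4.1, and set

$$
d=K^2-1,\qquad N=1+K^{2K^2},\qquad M=NK^2 .
$$

Let $\Gamma$ and $\mathcal V$ consist of the multiples of $\lambda^4$ in $[-B,B]$ and $[0,B^2]$, respectively. For $1\le|J|\le M$, let $\mathcal A_v(J)$ be the set of vectors in $\Gamma^J$ accepted at level $v$.

**Algorithm 1.** The inputs are $K,B,R$, a signal level $h$, tolerances $\delta,\lambda\in(0,1)$, and an integer $r$ with $r(K)\le r\le d$. Run Steps 1–3 for each $v\in\mathcal V$.

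1. Compute all the sets $\mathcal A_v(J)$. If one is empty, set $\mathcal L_v=\emptyset$ and go to the next $v$.
2. For each $J$ of size $3d+1$, choose $\mathbf b^J\in\mathcal A_v(J)$. Start from $\widetilde{\mathbf b}=\mathbf 0$. While some $\mathbf b^J$ differs from $\widetilde{\mathbf b}_J$ by more than $2\delta$ in more than $2d$ coordinates, overwrite $\widetilde{\mathbf b}_J$ with it. Make at most $p$ overwrites.
3. Consider all $\mathbf b\in\Gamma^p$ that differ from $\widetilde{\mathbf b}$ in at most $3d$ coordinates. Put $\mathbf b$ in the list $\mathcal L_v$ if, for every $J$ with $1\le|J|\le M$, the vector $\mathbf b_J$ is within $4\delta$ of $\mathcal A_v(J)$ in the maximum norm.

Then form the two outputs.

4. Let $\widehat{\boldsymbol\beta}$ be any member of the nonempty list with the smallest $v$.
5. Discard every listed vector that has an entry with absolute value in $(3\delta,h/2]$. Let $\mathcal U_v$ be the family of sets $\{j:|b_j|>h/2\}$ given by the remaining vectors in $\bigcup_{v'\le v}\mathcal L_{v'}$. Take the largest $v$ for which $\mathcal U_v$ has an $r$-centre, and let $\widehat S$ be such a centre.

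If Step 4 or Step 5 finds no suitable $v$, it returns $\mathbf 0$ or $\emptyset$.

**Remark.** The test is reliable for every $v\le\sigma^2$, but it is guaranteed to accept the true slopes only when $v$ is close to $\sigma^2$. Steps 4 and 5 use this asymmetry to avoid estimating $\sigma$.

Call a level $v$ **$d'$-sound** if every vector in every $\mathcal A_v(J)$ differs from $\boldsymbol\beta_J$ by more than $\delta$ in at most $d'$ coordinates. Call it **complete** if every $\mathcal A_v(J)$ contains a vector within $\delta$ of $\boldsymbol\beta_J$ in the maximum norm.

**Proposition 3.1.** *Let $0\le d'\le d$.*

*(i) At a $d'$-sound level, every $\mathbf b\in\mathcal L_v$ has at most $d'$ coordinates with $|b_j-\beta_j|>5\delta$.*

*(ii) At a $d$-sound and complete level, $\mathcal L_v$ contains a vector with $\|\mathbf b-\boldsymbol\beta\|_\infty\le3\delta$.*

*(iii) For fixed $K$ and $B$, Algorithm 1 uses a number of arithmetic operations and linear programs that is polynomial in $n$, $p$ and $1/\lambda$. Each program has $O(p^K)$ variables and constraints.*

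## 4. Theoretical properties

### 4.1. Technical conditions

**(C1)** There are probability measures $\nu_1,\dots,\nu_p$ on $[0,1]$, each with variance at least $1/B$, such that every $\mathbf x_i$ has a positive density $f_i$ with respect to $\nu_1\otimes\dots\otimes\nu_p$. Moreover, $f_i(\mathbf x)\le Bf_i(\mathbf x')$ whenever $\mathbf x$ and $\mathbf x'$ differ in one coordinate.

**(C2)** $\|\boldsymbol\beta\|_1+\max_k|\pi_k|\le R$, $\|\boldsymbol\beta\|_\infty\le B$, $\max_{k,l}|\pi_k-\pi_l|\le B$ and $1/B\le\sigma\le B$.

**(C3)** $n^{-1}\sum_iP(y_i>0)\ge1/B$.

**(C4)** $|\beta_j|\ge h$ for every $j\in S$.

The algorithm does not know the $\nu_j$ or the $f_i$. For binary covariates, (C1) holds when the conditional odds of each covariate given all the others lie in $[1/B,B]$. This is the unbiasedness condition used by Klivans and Meka (2017) for graphical models. It does not condition on the labels.

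Two further notions describe favourable cases. Covariate $j$ is **rich** if there are $K^2+1$ sets, pairwise at distance at least $1/B$, each of $\nu_j$-mass at least $1/B$. The subgroups have **overlap $\ell$** if the intercepts are pairwise at least $h$ apart and, for all $i$ and $\mathbf x$, at least $\ell$ of the probabilities $P(z_i=k\mid\mathbf x_i=\mathbf x)$ are at least $1/B$.

### 4.2. Theoretical results

For binary covariates, call two models equivalent if they give the same law of $y$ given $\mathbf x$ at every $\mathbf x\in\{0,1\}^p$.

**Theorem 4.1.** *Let the covariates be binary.*

*(a) A set of slope vectors arises from mutually equivalent models (1) if and only if it is $K$-confounded.*

*(b) Equivalent models with at most $K$ and $K'$ subgroups differ in at most $KK'-1$ slopes. The bound is attained when $p\ge KK'-1$.*

*(c) Without censoring, the bound in (b) holds even if the two models have arbitrary, possibly different, error laws.*

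**Theorem 4.2.** *For every $K\ge1$,*

$$
\lfloor K^2/2\rfloor\le r(K)\le\min\{K^2-1,\ K^2/2+2K\}.
$$

*Moreover, $r(K)=\lfloor K^2/2\rfloor$ for $K\le2$ and for $K\ge40$.*

The next theorem is the main result.

**Theorem 4.3.** *There are positive constants $c_1,c_2,C$, depending only on $K$ and $B$, with the following property. Suppose (C1)–(C3) hold. Let $h\in(0,1]$, $\alpha\in(0,1)$ and*

$$
n\ge C(R/h)^{4K}\log(2p/\alpha).
$$

*Run Algorithm 1 with $\delta=c_1h$ and $\lambda=c_2(h/R)^{2K}$. Then, with probability at least $1-\alpha$, all of the following hold.*

*(a) There are at most $K^2-1$ coordinates with $|\widehat\beta_j-\beta_j|\ge h/2$, and none of them is rich.*

*(b) Under overlap $\ell\in\{1,\dots,K\}$, there are at most $(K-\ell+1)^2-1$ such coordinates.*

*(c) Under (C4), $|\widehat S\triangle S|\le r$. In particular, the choice $r=r(K)$ gives at most $r(K)$ selection errors.*

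Since $1/\lambda=O(\sqrt n)$, the cost is polynomial in $n$ and $p$. With $s$ nonzero slopes and bounded intercepts, one can take $R=O(s)$. Under (C4), thresholding $\widehat{\boldsymbol\beta}$ at $h/2$ recovers $S$ exactly if all covariates are rich or if the overlap is $K$. The algorithm need not know that either case holds.

**Theorem 4.4.** *Consider models satisfying (C1)–(C4) with $B=4$, $R=1$, $\sigma=1$ and covariates uniform on $\{0,1\}^p$. Let $\widehat S$ be any selector.*

*(a) There are $p_0,h_0>0$, depending only on $K$, such that the following holds for $p\ge p_0$, $h\le h_0$ and every $n$. Under one of these models, $P\{|\widehat S\triangle S|\ge r(K)\}\ge1/N$.*

*(b) For every integer $m\ge1$ there are $c,h_0>0$, depending only on $K$ and $m$, such that the following holds for $p\ge2m$, $h\le h_0$ and $n\le ch^{-(4K-2)}$. Under one of these models, $P(|\widehat S\triangle S|\ge m)\ge1/4$.*

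Thus, for every $K$, large $p$ and small $h$, the number $r(K)$ is exactly the smallest error count that can be guaranteed under (C1)–(C4) with probability tending to one.

## 5. An illustration with three mutations

Let $x_1,x_2,x_3$ be mutation indicators. Suppose the latent mean is $2$ when at least two mutations are present and $0$ otherwise. Each of the following two-subgroup models produces this mean.

| Slopes | Intercepts | Relevant mutations |
|---|---|---|
| $(0,0,0)$ | $0,\ 2$ | none |
| $(1,1,1)$ | $-1,\ 0$ | all three |
| any permutation of $(2,2,0)$ | $-2,\ 0$ | two |

Multiplying all entries by a large constant makes the nonzero effects and the subgroup separation as large as we like. The five models remain equivalent, although each has a different oracle estimator. Every selected set makes at least two errors under one of them. Since $r(2)=2$, Theorem 4.3 shows that two errors also suffice for every two-subgroup model satisfying (C1)–(C4), however many covariates there are.

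## 6. Conclusion

Under (C1)–(C4), $K$ unrestricted subgroups cost exactly $r(K)$ selection errors in the worst case, and for fixed $K$ this limit is attainable in polynomial time. The result concerns the slopes. It makes no claim about recovering labels, which are not identified in Section 5.

Several questions remain. For $3\le K\le39$ we have only bounded $r(K)$. The optimal exponent of $1/h$ lies between $4K-2$ and $4K$, and we have no matching lower bound for the dependence on $R$. The exponent in the running time grows quickly with $K$, so Algorithm 1 establishes tractability but is not a practical procedure. We report no numerical experiments.

## Appendix

### A.1 Proof of Proposition 3.1

(i) Suppose $\mathbf b\in\mathcal L_v$ has error above $5\delta$ on a set $J$ of $d'+1$ coordinates. An accepted vector within $4\delta$ of $\mathbf b_J$ then has error above $\delta$ throughout $J$. This contradicts soundness.

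(ii) Call an entry wrong if its error exceeds $\delta$. At an overwrite, each of at least $2d+1$ coordinates is wrong in $\widetilde{\mathbf b}_J$ or in $\mathbf b^J$. The latter has at most $d$ wrong entries, so the former has at least $d+1$. Each overwrite therefore reduces the number of wrong entries of $\widetilde{\mathbf b}$, and no further overwrite is possible when Step 2 ends.

Suppose $\widetilde{\mathbf b}$ then had error above $3\delta$ on a set $J$ of size $3d+1$. It would differ from $\mathbf b^J$ by more than $2\delta$ in at least $2d+1$ coordinates, allowing another overwrite. So at most $3d$ coordinates have error above $3\delta$. Replace them by grid values within $\delta$ of the truth, which exist by completeness. The resulting vector is within $3\delta$ of $\boldsymbol\beta$, and by completeness it passes Step 3.

(iii) There are at most $|\mathcal V|\{(p+1)|\Gamma|\}^M$ programs (5), and at most $\{(p+1)|\Gamma|\}^{3d}$ candidates at each level. An $r$-centre can be found by trying all sets within distance $r$ of one member of the family. ∎

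### A.2 Proof of Theorem 4.1

We use monotone chains in the cube, as in Littlewood–Offord theory (Erdős, 1945). Suppose $\mathbf w$ has no zero entry on a set $E$. Among binary vectors supported in $E$, start from the one minimizing $\mathbf x^\top\mathbf w$ and flip the coordinates of $E$ one at a time. This gives $|E|+1$ points, and flipping coordinate $j$ increases $\mathbf x^\top\mathbf w$ by $|w_j|$. We call these points the **$\mathbf w$-chain on $E$**.

(a) In equivalent models, the densities of $y^*$ given $\mathbf x$ agree on $(0,\infty)$. They are analytic, so they agree everywhere. A finite mixture of univariate normal laws determines its components and weights (Teicher, 1963). Hence the law of $\pi_z+\mathbf x^\top\boldsymbol\beta$ given $\mathbf x$ is the same in all the models. Take $\theta(\mathbf x)$ to be its smallest atom.

Conversely, given $\theta$ and $\mathbf b$, use the values of $\theta(\mathbf x)-\mathbf x^\top\mathbf b$ as intercepts and assign each $\mathbf x$ to its own value. Every resulting model has latent mean $\theta(\mathbf x)$.

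(b) Let $A$ and $A'$ be the two sets of intercepts. The argument for (a) shows that $\mathbf x^\top(\boldsymbol\beta-\boldsymbol\beta')\in A'-A$ for all $\mathbf x$. A chain gives $|\operatorname{supp}(\boldsymbol\beta-\boldsymbol\beta')|+1$ distinct values of the left side, and $|A'-A|\le KK'$.

For equality, let $T=x_1+\dots+x_{KK'-1}$ and $\theta(\mathbf x)=K'\lfloor T/K'\rfloor$. Then $\theta$ takes $K$ values and $\theta-T$ takes $K'$ values.

(c) Let $P_{\mathbf x}$ and $P'_{\mathbf x}$ be the conditional laws of the intercepts, and use hats for characteristic functions. Cross-multiply the equivalence relations at $\mathbf x$ and at $\mathbf 0$. The characteristic functions of the errors do not vanish near zero and can be cancelled there, giving

$$
e^{\mathrm iu\mathbf x^\top\boldsymbol\beta}\widehat P_{\mathbf x}(u)\widehat P'_{\mathbf 0}(u)=e^{\mathrm iu\mathbf x^\top\boldsymbol\beta'}\widehat P'_{\mathbf x}(u)\widehat P_{\mathbf 0}(u).
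$$

Both sides are entire, so the corresponding finitely supported laws coincide. Comparing their smallest atoms puts $\mathbf x^\top(\boldsymbol\beta-\boldsymbol\beta')$ in a fixed translate of $A'-A$. The chain argument now applies. ∎

### A.3 Proof of Theorem 4.2

Theorem 4.1(b) gives $r(K)\le K^2-1$. Its extremal example has two supports at distance $K^2-1$, so $r(K)\ge\lceil(K^2-1)/2\rceil=\lfloor K^2/2\rfloor$. This settles $K=1$.

Fix a $K$-confounded set $\mathcal B$. For members $\mathbf b^1,\mathbf b^2,\mathbf b^3$, write $S_a=\operatorname{supp}(\mathbf b^a)$ and $f_a(\mathbf x)=\theta(\mathbf x)-\mathbf x^\top\mathbf b^a$.

**Step 1: counting bounds.** Let $A,A'\subset\mathbb R$ have at most $K$ elements each, let $c,c'\ne0$, and let $T\subset\mathbb R$ have at most $t\le2K$ elements. Then

$$
\#\{(a,a')\in A\times A':ca+c'a'\in T\}\le\sum_{k=1}^K\min(t,2k-1)=tK-\lfloor t^2/4\rfloor. \tag{A1}
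$$

To see this, enlarge both sets to size $K$ and order them so that $ca$ and $c'a'$ increase. The square grid splits into nested monotone hooks of lengths $1,3,\dots,2K-1$, and the sum increases strictly along each hook. Inequality (A1) is the real form of the inequality of Pollard (1974).

Now suppose that $b^1_j\ne b^3_j$ on a set $E$ and that $b^1_j=b^3_j\ne b^2_j$ on a set $O$. Add a point of the $(\mathbf b^3-\mathbf b^1)$-chain on $E$ to a point of the $(\mathbf b^2-\mathbf b^1)$-chain on $O$. At the sum, $f_1-f_3$ determines the first point, and $f_1-f_2$ then determines the second. The triples $(f_1,f_2,f_3)$ are therefore distinct, so

$$
(|E|+1)(|O|+1)\le K^3. \tag{A2}
$$

On these points, $f_1-f_3$ takes only $t=|E|+1$ values. If $|E|<2K$, then (A1) improves the right side of (A2) to $K(tK-\lfloor t^2/4\rfloor)$. Since $\lfloor t^2/4\rfloor\ge t(t-1)/4$, this gives

$$
|O|+1\le K^2-K|E|/4. \tag{A3}
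$$

**Step 2: a centre.** Choose $\mathbf b^1,\mathbf b^2$ to maximize $m=|S_1\triangle S_2|$, and assume $m\ge1$. Put $q=\lceil m/2\rceil\le K^2/2$. We may assume $|S_2\setminus S_1|\ge q$. Choose $Q\subset S_2\setminus S_1$ of size $q$ and set $C=S_1\cup Q$. This set is within distance $q$ of both $S_1$ and $S_2$.

For any $\mathbf b^3\in\mathcal B$, let $e=|S_1\triangle S_3|\le2q$ and $o=|Q\setminus S_3|\le q$. By (A2), $eo\le K^3$. Using $(2q-e)(q-o)\ge0$, we obtain

$$
|C\triangle S_3|=e+2o-q\le q+eo/q\le q+K^3/q.
$$

The set $S_1$ is a $2q$-centre, so the radius is at most

$$
\min\{2q,\ q+K^3/q\}. \tag{A4}
$$

If $q\le2K$, the first term is at most $K^2/2+2K$. If $2K\le q\le K^2/2$, the second term has the same bound, by convexity in $q$.

**Step 3: $K\ge40$.** Suppose the radius exceeds $\lfloor K^2/2\rfloor$, and hence $K^2/2$. Repeated use of (A4) gives $q>K^2/4$, then $q>K^2/2-4K\ge0.4K^2$, and then $q>K^2/2-5K/2$. Thus

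$$
m\ge K^2-5K\ge7K^2/8.
$$

Fix $\mathbf b^3\in\mathcal B$. On $D=\{j:b_j^1\ne b_j^2\}$, which has at least $m$ elements, define

$$
\rho_j=\frac{b^3_j-b^1_j}{b^2_j-b^1_j}.
$$

Let $\rho$ be a median of these numbers. Split $D$ into $D_-,D_0,D_+$ according to the sign of $\rho_j-\rho$.

Consider the sums of points from the $(\mathbf b^2-\mathbf b^1)$-chains on $D_-$ and on $D_0\cup D_+$. If two different sums have the same value of $f_1-f_2$, the increments of this difference along the two chains are $u$ and $-u$ for some $u\ne0$. The corresponding increments of $f_1-f_3$ are $u\rho'$ and $-u\rho''$, where $\rho'<\rho\le\rho''$ are weighted averages of the $\rho_j$. These do not cancel. Hence the triples $(f_1,f_2,f_3)$ are distinct, and

$$
(|D_-|+1)(|D|/2+1)\le K^3.
$$

It follows that $|D_-|<5K/2$. The same holds for $D_+$, so $|D_0|>K^2-10K\ge3K^2/4$.

Along the $(\mathbf b^2-\mathbf b^1)$-chain on $D_0$, the pairs $(f_1,f_2)$ are distinct and $f_3=(1-\rho)f_1+\rho f_2$. If $\rho\notin\{0,1\}$, then (A1) with $t=K$ gives $|D_0|+1\le K^2-\lfloor K^2/4\rfloor$, which is false. By symmetry between the indices $1$ and $2$, we may take $\rho=0$.

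Apply Step 1 with $E=\{j:b_j^1\ne b_j^3\}$ and $O=D_0$. Inequality (A2) gives $|E|<2K$. Since $|D_0|\ge m-|E|$, inequality (A3) gives

$$
m+1\le K^2-(K/4-1)|E|\le K^2-2|E|.
$$

Therefore $|C\triangle S_3|\le q+|E|\le\lceil(K^2-1)/2\rceil$. As $\mathbf b^3$ was arbitrary, this contradicts the assumed radius.

**Step 4: $K=2$.** If $m\le2$, then $S_1$ is a $2$-centre. Otherwise $\mathbf b^2-\mathbf b^1$ has exactly three nonzero entries, say the first three, and only four subset sums. These entries must have equal magnitude. The four sums then form an arithmetic progression, so the gaps between the two values of $f_1$ and of $f_2$ are in the ratio $2:1$ in some order.

To count the members of $\mathcal B$, we may flip coordinates, rescale and exchange the two indices so that $f_1=2I(x_1+x_2+x_3\ge2)$ up to a constant. Each member corresponds to a vector $\mathbf w$ for which $f_1-\mathbf x^\top\mathbf w$ has at most two values. This function is nonconstant in $(x_1,x_2,x_3)$, so $w_j=0$ for $j>3$.

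For $j\le3$, its increments in direction $j$ are $-w_j$ and $2-w_j$. Both must be zero or plus or minus the gap between its two values. Hence $(w_1,w_2,w_3)$ is $(1,1,1)$ or lies in $\{0,2\}^3$. The three permutations of $(2,0,0)$ give three values, so $|\mathcal B|\le6$.

The original supports therefore agree outside $\{1,2,3\}$ and miss at least one of the eight patterns on it. The complement of a missing pattern, together with the common outside part, is a $2$-centre. ∎

### A.4 Proof of Theorem 4.3

We first record a Helly-type lemma. Its proof is the branching argument of Gramm et al. (2003); Alon et al. (2024) found the optimal constant.

**Lemma A.1.** *Let $0\le r\le d$. If a family of subsets of $\{1,\dots,p\}$ has no $r$-centre, then some subfamily with at most $N$ members has none.*

*Proof.* Build a tree of sets whose root is a member $S_0$. At each node $C$, choose a member $S_C$ with $|C\triangle S_C|>r$. If the depth is below $r$, choose $r+1$ elements of $C\triangle S_C$ and create one child by toggling each. The chosen members, together with $S_0$, number at most $1+(r+1)^{r+1}\le N$.

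Suppose they have an $r$-centre $C^*$. At any internal node, $C^*$ agrees with $S_C$ on one of the $r+1$ chosen elements, so some child is closer to $C^*$. Since $|S_0\triangle C^*|\le r$, some node equals $C^*$. The member chosen at that node gives a contradiction. ∎

Below, $c$ and $C$ denote positive constants depending only on $K$ and $B$. We fix $c_1<1/10$ as required in Step 6, and then take $c_2$ sufficiently small. Every polynomial allowed in (5), with $\mathbf b\in\Gamma^J$ and $|J|\le M$, satisfies

$$
\|F_{\mathbf b}\|_1\le\Lambda:=2^K(1+MB)^K.
$$

**Step 1: moments.** For $Y\sim N(w,v)$ and a compactly supported $C^1$ function $f$, integration by parts gives $E(D_vf)(Y)=wEf(Y)$. This also holds for $v=0$. Hence $E(D_v^ag)(Y)=w^aEg(Y)$ for $a\le2K$. Since $D_v^ag$ vanishes on $(-\infty,0]$, we may replace $y_i$ by $y_i^*$ in (4).

Let $L_v=E\widehat L_v$. For $v\le\sigma^2$, write $\epsilon_i=\sqrt{\sigma^2-v}\,Z_i+\sqrt v\,Z_i'$ with independent standard normal variables, and put $W_i=\theta_i+\sqrt{\sigma^2-v}\,Z_i$. Conditioning on $(\mathbf x_i,z_i,Z_i)$ gives

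$$
L_v(Q)=\frac1n\sum_iE\{Q(W_i/R,\mathbf x_i)\,g(y_i^*)\}. \tag{A5}
$$

The function $R^{-a}D_v^ag$ is a polynomial in $v$ of degree at most $a$. Its coefficients are functions of $y$ bounded by $C$, because $g$ is supported in $[0,3R]$ and has bounded derivatives. Apply Hoeffding's inequality to the resulting averages, of which there are at most $(2K+1)(p+2)^{2K}$. Under the stated sample size, with probability at least $1-\alpha$,

$$
|\widehat L_v(Q)-L_v(Q)|\le\frac{\lambda}{2\Lambda}\|Q\|_1\quad\text{for all }v\in[0,B^2]\text{ and }\deg Q\le2K. \tag{A6}
$$

We work on this event from now on.

**Step 2: completeness.** Let $v^\circ$ be the largest point of $\mathcal V$ not exceeding $\sigma^2$. Round $\boldsymbol\beta_J$ toward zero to obtain $\mathbf b\in\Gamma^J$, and use $F^*$ from (3). By (C2), $\|F^*\|_1\le2^K$.

In $F^*_{\mathbf b}(W_i/R,\mathbf x_i)$, the factor with $k=z_i$ has absolute value at most $\lambda^2|Z_i|+M\lambda^4$. The other factors, and $|W_i|/R$, are at most $C(1+|Z_i|)$. Thus (A5) gives $|L_{v^\circ}(F^*_{\mathbf b}H)|\le C\lambda^2\le\lambda/2$ for every $H$ in (5). By (A6), $\mathbf b$ is accepted. Since $\lambda^4\le\delta$, the level $v^\circ$ is complete.

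**Step 3: accepted polynomials nearly vanish.** Suppose $F$ certifies $\mathbf b\in\mathcal A_v(J)$ for some $v\le\sigma^2$. Expanding one factor of $F_{\mathbf b}^2$ into monomials and using (5) and (A6), we get $L_v(F_{\mathbf b}^2)\le2\Lambda\lambda$.

Choose $T_0=T_0(B)>0$ with $P(\epsilon_i>T_0)\le1/(2B)$, and put $T=T_0+(M+1)B$. We claim that

$$
\frac1n\sum_iE\{F_{\mathbf b}(\theta_i/R,\mathbf x_i)^2I(\theta_i\ge-T)\}\le C\lambda. \tag{A7}
$$

Condition on $(\mathbf x_i,z_i)$ with $\theta_i\in[-T,R]$. The unit interval starting at $\max(\theta_i,1)$ lies within distance $T+2$ of $\theta_i$, and $g=1$ on it. So $P\{g(y_i^*)=1\}\ge\kappa$ for a constant $\kappa\in(0,1)$.

Write $F_{\mathbf b}(W_i/R,\mathbf x_i)=q(Z_i)$, where $q$ has degree at most $K$. Suppose $q(0)\ne0$. Then $q(u)/q(0)$ is a product of factors $1-u/\zeta$ over the complex roots $\zeta$. With $\phi$ the standard normal density and $\eta=\kappa/(2K)\le1/2$,

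$$
P(|1-Z_i/\zeta|\le\eta)\le2\eta|\zeta|\,\phi(|\zeta|/2)\le\eta.
$$

Thus $|q(Z_i)|\ge\eta^K|q(0)|$ outside an event of probability at most $\kappa/2$, and

$$
E\{q(Z_i)^2g(y_i^*)\}\ge(\kappa/2)\eta^{2K}q(0)^2.
$$

This bound is trivial if $q(0)=0$. Together with (A5), it proves (A7).

**Step 4: a common box.** Fix $J$. For $m=1,\dots,N$, let $\mathbf b^m\in\mathcal A_{v_m}(J)$ with $v_m\le\sigma^2$ and certificate $F^m$. Repetitions are allowed.

Call a value $\boldsymbol\xi$ of $\mathbf x_{-J}$ good if $\pi_k+\mathbf u^\top\boldsymbol\beta_J+\boldsymbol\xi^\top\boldsymbol\beta_{-J}\ge-T$ for all $k$ and all $\mathbf u\in[0,1]^J$. By (C2), the event $\theta_i\ge-T_0$ implies that $\mathbf x_{i,-J}$ is good. By (C3), this event has average probability at least $1/(2B)$. Hence (A7) yields an index $i$ and a good $\boldsymbol\xi$ such that

$$
\sum_mE\{F^m_{\mathbf b^m}(\theta_i/R,\mathbf x_i)^2\mid\mathbf x_{i,-J}=\boldsymbol\xi\}\le C\lambda.
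$$

Let $\mathcal K(\mathbf u)$ be the set of labels with conditional probability at least $1/(KB)$ given $\mathbf x_i=(\mathbf u,\boldsymbol\xi)$. It is never empty, and under overlap $\ell$ it has at least $\ell$ members. Define

$$
\Psi(\mathbf u)=\sum_m\sum_{k\in\mathcal K(\mathbf u)}F^m\Bigl(\frac{\pi_k+\mathbf u^\top(\boldsymbol\beta_J-\mathbf b^m)+\boldsymbol\xi^\top\boldsymbol\beta_{-J}}R,\ \boldsymbol\xi\Bigr)^2 .
$$

By (C1), the conditional density of $\mathbf x_{iJ}$ with respect to $\nu_J=\bigotimes_{j\in J}\nu_j$ is at least $B^{-M}$. Therefore $\int\Psi\,d\nu_J\le C\lambda$.

Each $F^m(\cdot,\boldsymbol\xi)$ is monic of degree $K$. A real number at which its square is at most $C\lambda$ lies within $(C\lambda)^{1/(2K)}$ of the real part of a root. Multiply these real parts by $R$, subtract $\boldsymbol\xi^\top\boldsymbol\beta_{-J}$, and call the results $\tau^m_1\le\dots\le\tau^m_K$. At any point with $\Psi(\mathbf u)\le C\lambda$,

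$$
\min_l|\pi_k+\mathbf u^\top(\boldsymbol\beta_J-\mathbf b^m)-\tau^m_l|\le CR\lambda^{1/(2K)}\le\frac{\delta}{2B}\quad\text{for all }m\text{ and }k\in\mathcal K(\mathbf u). \tag{A8}
$$

The last inequality holds when $c_2$ is small.

Draw $\mathbf U^0,\mathbf U^1$ independently from $\nu_J$. Each difference $\omega_j=U^1_j-U^0_j$ satisfies $|\omega_j|\le1$ and $E\omega_j^2\ge2/B$. So, with probability at least $B^{-M}$, all $|\omega_j|$ are at least $1/B$. Every corner of the box spanned by $\mathbf U^0$ and $\mathbf U^1$ has law $\nu_J$, so the sum of $\Psi$ over the corners has mean at most $C\lambda$. Consequently there is a box, with all sides at least $1/B$, at every corner of which (A8) holds.

**Step 5: parts (a) and (b).** Apply Step 4 to a single accepted vector $\mathbf b$. Suppose it has $e$ coordinates with error above $\delta$. A chain of corners gives $e+1$ values of $\mathbf u^\top(\boldsymbol\beta_J-\mathbf b)$ that are pairwise more than $\delta/B$ apart. By (A8), each is within $\delta/(2B)$ of some $\tau_l-\pi_k$. Different corners in the chain need different pairs $(k,l)$, so $e+1\le K^2$. Thus every level $v\le\sigma^2$ is $d$-sound.

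Under overlap $\ell$, order the intercepts increasingly. Their gaps exceed $\delta/B$, so the labels in $\mathcal K(\mathbf u)$ are matched in (A8) to strictly increasing values $\tau_l$. The lowest matched pair therefore has $k,l\le K-\ell+1$. Using this pair at each corner gives $e+1\le(K-\ell+1)^2$.

If covariate $j$ is rich, take $J=\{j\}$. Since $\int\Psi\,d\nu_j\le C\lambda$, each of the $K^2+1$ sets in the definition contains a point at which (A8) holds. The same count shows that every accepted value is within $\delta$ of $\beta_j$. Hence $|b_j-\beta_j|\le5\delta$ for every vector listed at a level $v\le\sigma^2$.

By Step 2 and Proposition 3.1(ii), $\mathcal L_{v^\circ}$ is nonempty. So $\widehat{\boldsymbol\beta}$ comes from a level $v\le v^\circ\le\sigma^2$. Parts (a) and (b) now follow from Proposition 3.1(i) and $5\delta<h/2$.

**Step 6: part (c).** Under (C4), the vector given by Proposition 3.1(ii) survives the discarding in Algorithm 1 and yields the set $S$. So $S\in\mathcal U_{v^\circ}$. It suffices to show that $\mathcal U_{v^\circ}$ has an $r$-centre, since the family finally used then contains $\mathcal U_{v^\circ}$ and hence $S$.

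Suppose it has none. By Lemma A.1, some members $S_1,\dots,S_N$ have none. If $j\in S_m\triangle S$, the listed vector that produced $S_m$ has error at least $\min(h/2,h-3\delta)>5\delta$ at $j$. By Proposition 3.1(i), $|S_m\triangle S|\le d$. Thus $J=\bigcup_m(S_m\triangle S)$ is nonempty and has at most $M$ elements. The sets $S_m$ agree outside $J$, so the sets $S_m\cap J$ have no $r$-centre.

Step 3 of Algorithm 1 supplies vectors $\mathbf b^m\in\Gamma^J$, accepted at levels at most $\sigma^2$, with

$$
|b^m_j|\le7\delta\quad(j\in J\setminus S_m),\qquad|b^m_j|\ge h/2-4\delta\quad(j\in J\cap S_m).
$$

Take their common box from Step 4, and index its corners by $\mathbf x\in\{0,1\}^J$. Put $a^m_j=\omega_jb^m_j$ and $\gamma^m_l=\tau^m_l+(\mathbf U^0)^\top\mathbf b^m$. At each corner, fix one label $k\in\mathcal K$ and let $l_m(\mathbf x)$ attain the minimum in (A8). Then $(\mathbf a^m,\boldsymbol\gamma^m)_{m\le N}$ satisfies each equation of the following homogeneous linear system with error at most $7\delta$:

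$$
\begin{aligned}
\mathbf x^\top\mathbf a^m+\gamma^m_{l_m(\mathbf x)}&=\mathbf x^\top\mathbf a^1+\gamma^1_{l_1(\mathbf x)}&&(m\le N,\ \mathbf x\in\{0,1\}^J),\\
a^m_j&=0&&(m\le N,\ j\in J\setminus S_m).
\end{aligned}
$$

For fixed $K$, only finitely many coefficient matrices can occur, so their nonzero singular values are bounded below. Orthogonal projection onto the kernel therefore gives an exact solution within distance $C_K\delta$, where $C_K$ depends only on $K$.

Choose $c_1$ so that $(1/2-4c_1)/B>C_Kc_1$. Then the $m$th slope vector of the exact solution has support exactly $S_m\cap J$. These vectors are $K$-confounded, with $\theta(\mathbf x)$ the common value in the first set of equations. By (2), their supports have an $r(K)$-centre. Since $r\ge r(K)$, this is a contradiction. ∎

### A.5 Proof of Theorem 4.4

(a) The case $K=1$ is trivial. Otherwise, take a $K$-confounded set attaining (2), in some dimension $p_0$. By Lemma A.1, it has at most $N$ members whose supports have no $(r(K)-1)$-centre. Padding these vectors with zeros preserves this property.

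Add a constant to make $\theta$ nonnegative. Then multiply $\theta$ and the slopes by a small positive number so that (C2) holds. Let $h_0$ be the smallest absolute nonzero slope. The models constructed in the proof of Theorem 4.1(a) satisfy (C1)–(C4) and give the same law to the whole sample. Every output makes at least $r(K)$ errors under one of them. Hence, under some one model, this happens with probability at least $1/N$.

(b) We use moment matching, as in Heinrich and Kahn (2018) and Wu and Yang (2020), separately at each covariate value. Put $L=2m+2$ and $T=x_1+\dots+x_{2m}$. In the first model, let $\boldsymbol\beta=\mathbf 0$ and $\pi_k=hLk$. In the second, let the first $2m$ slopes equal $h$, let the others be zero, and let $\pi_k=h(Lk+1)$.

At each $\mathbf x$, the possible latent means in the two models are $hLk$ and $h(Lk+1+T)$. They form $2K$ interlacing points $t_1<\dots<t_{2K}$. The divided-difference weights $\prod_{l'\ne l}(t_l-t_{l'})^{-1}$ alternate in sign and annihilate polynomials of degree at most $2K-2$. Normalize their positive and negative parts and use them as the membership probabilities. The two conditional laws of the latent mean then have equal moments up to order $2K-2$.

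For small $h$, both models satisfy (C1)–(C4) and all the $t_l$ lie in $[0,1]$. Let $f_0,f_1$ be the conditional densities of $y^*$. Taylor's formula gives

$$
|f_0(y)-f_1(y)|\le Ch^{2K-1}(1+|y|)^{2K-1}e^{|y|}\phi(y),\qquad f_0(y)\ge e^{-|y|-1/2}\phi(y),
$$

where $C$ depends only on $K$ and $m$. The Kullback–Leibler divergence per observation is therefore at most $Ch^{4K-2}$, and censoring cannot increase it. For small $c$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$.

The two supports are at distance $2m$, so every output makes at least $m$ errors under one of the models. The two error probabilities thus sum to at least $1/2$, and one of them is at least $1/4$. ∎
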